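# The Price of Cyclic Features in Borda Regret Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In generalized linear dueling bandits, the Borda regret is about $d\sqrt T$ when every pair feature is a difference of two item features, and about $d^{2/3}T^{2/3}$ when pair features are arbitrary. We determine the rates in between. Suppose that the sums of the features around triangles span at most $r$ dimensions, $r\ge1$, and have norm at most $\rho$. We first prove a regret lower bound of order
$$\min\Big\{T,\ d\sqrt T+\min\{\rho T,(rT)^{2/3}\}+\chi\, d^{1/3}(\rho T)^{2/3}\Big\},$$
where $\chi=0$ for a linear link and $\chi=1$ for every other smooth link. A single cyclic feature produces the last term, even if its coefficient is known. We then give an elimination algorithm that matches the bound up to a constant depending only on the link. For the adversarial linear model, we match it up to logarithmic factors. Finally, we determine how well an algorithm with a given worst-case guarantee can do when the preferences happen to come from utilities.

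## 1 Introduction

In a dueling bandit problem, an agent repeatedly selects two items and observes which one wins a noisy comparison. The preferences need not come from a ranking, so items are often judged by their *Borda score*, the probability of beating a uniformly random opponent. Regret minimization is expensive under this criterion, because telling two good items apart may require comparing them with bad ones.

Wu et al. (2024) studied this problem when item $i$ beats item $j$ with probability $\mu(\langle\phi_{ij},\theta^*\rangle)$, for known pair features $\phi_{ij}\in\mathbb R^d$ and a known link $\mu$. They showed that the minimax regret is $\tilde\Theta(d^{2/3}T^{2/3})$. They also observed that it falls to $\tilde O(d\sqrt T)$ for Bradley–Terry features $\phi_{ij}=x_i-x_j$.

Many natural models lie between these cases. A rating system may use many item attributes together with a few covariates that describe specific matchups. For such a model, the only available guarantee is the one for arbitrary features. We ask how far that guarantee can be improved.

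We measure the departure from difference features by the vectors $\phi_{ij}+\phi_{jk}+\phi_{ki}$. Let $r$ be the dimension of their span and $\rho$ their largest norm. One might expect that only the $r$ cyclic parameters have to be learned at the $T^{2/3}$ price. This turns out to be true exactly when the link is linear. Our contributions are as follows.

- We prove a lower bound in terms of $(T,d,r,\rho)$ for every smooth link (Theorem 4.1). Its main ingredient is an instance with one cyclic feature, whose coefficient is known, on which any nonlinear link forces regret $\Omega(d^{1/3}(\rho T)^{2/3})$ for large $T$.
- We give an algorithm that matches the lower bound in all regimes, with no logarithmic loss (Theorem 5.1).
- We show that with a linear link, an adversarially changing parameter costs only logarithmic factors more (Theorem 6.1).
- We determine the price of adapting to preferences that come from utilities (Theorem A.1). For arbitrary features, the best regret on such preferences that is compatible with the worst-case guarantee of Wu et al. is $\tilde\Theta(d\sqrt T+d^{1/3}T^{2/3})$.

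For $T\ge d^6$ and unrestricted $\rho$, the stochastic minimax regret has the following order.

| Cyclic rank | Linear link | Logistic or any other nonlinear link |
|---|---|---|
| $r=0$ | $d\sqrt T$ | $d\sqrt T$ |
| $1\le r\le\sqrt d$ | $r^{2/3}T^{2/3}$ | $d^{1/3}T^{2/3}$ |
| $\sqrt d\le r\le d$ | $r^{2/3}T^{2/3}$ | $r^{2/3}T^{2/3}$ |

**Notation.** We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\|x\|_A^2=x^\top Ax$. The Hamming distance is $\mathrm{Ham}$, and $\operatorname{avg}_k$ is the uniform average over $k$. The positive constants $c,C$ may change from line to line. They, and the constants in $O,\Omega,\Theta$, depend only on the link. A tilde also hides powers of $\log(dT)$.

## 2 Related Work

**Borda Regret.** Saha, Koren and Mansour (2021) established the rate $\tilde\Theta(K^{1/3}T^{2/3})$ for $K$ items without features. Their hard instances divide the items into good and bad ones, a device we also use. Later work treats non-stationary preferences (Suk and Agarwal, 2024) and simultaneous stochastic and adversarial guarantees (Hu, Zhang and Kong, 2026). The closest work is Wu et al. (2024), whose worst-case bounds correspond to $r=d$ and unrestricted $\rho$. The middle term of our lower bound is a rescaling of their construction. The exponents $1/2$ and $2/3$ also appear in the classification of linear partial monitoring (Kirschner, Lattimore and Krause, 2023), which does not cover rewards that are nonlinear in the parameter.

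**Dueling Bandits with Utilities.** For difference features, $\tilde O(d\sqrt T)$ regret was obtained by Saha (2021) and by Bengs, Saha and Hüllermeier (2022). This order is known to be optimal (Li, Zhao and Gu, 2024). We include a short proof of that lower bound in our normalization.

**Cyclic Components of Comparisons.** The decomposition of pairwise data into utility differences and a cyclic part comes from HodgeRank (Jiang, Lim, Yao and Ye, 2011). Okahara, Nakagawa and Sugasawa (2026) use it to fit logistic models with pair covariates, and Singh and Davidov (2026) test for a cyclic part. These works concern inference. To our knowledge, the dependence of Borda regret on the cyclic part has not been determined before.

**Techniques.** Our stochastic algorithm combines phased elimination (Lattimore and Szepesvári, 2020) with volumetric spanners (Hazan and Karnin, 2016). The adversarial proof uses the information-theoretic method of Russo and Van Roy (2016) and minimax duality, following Bubeck, Dekel, Koren and Peres (2015) and Lattimore and Szepesvári (2019). Measuring information about a compressed version of the best action is an idea used by Dong and Van Roy (2018). Here the compression must change over time, and we introduce a potential that pays for the changes.

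## 3 Background and Preliminaries

### 3.1 Problem Setting

There are $K$ items and known features $\phi_{ij}=-\phi_{ji}\in\mathbb R^d$ with $\|\phi_{ij}\|\le1$. The unknown parameter satisfies $\|\theta^*\|\le1$. Put $z_{ij}=\langle\phi_{ij},\theta^*\rangle$. In round $t$ the agent selects $(i_t,j_t)$ and observes a fresh Bernoulli variable with mean $\mu(z_{i_tj_t})$.

The Borda score is $B(i)=\operatorname{avg}_{k\in[K]}\mu(z_{ik})$. Let $i^*$ maximize it, and define
$$\mathrm{gap}(i)=B(i^*)-B(i),\qquad \mathrm{Regret}(T)=\sum_{t=1}^T\big(\mathrm{gap}(i_t)+\mathrm{gap}(j_t)\big).$$

**Definition 3.1.** The *triangle features* are $\phi_{ijk}=\phi_{ij}+\phi_{jk}+\phi_{ki}$, and the *triangle sums* are $z_{ijk}=\langle\phi_{ijk},\theta^*\rangle$. The *cyclic rank* is $\dim\operatorname{span}\{\phi_{ijk}\}$. The class $\mathcal F(d,r,\rho)$ consists of all feature families in $\mathbb R^d$, on any finite number of items, with cyclic rank at most $r$ and $\max\|\phi_{ijk}\|\le\rho$.

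The triangle features all vanish exactly when $\phi_{ij}=x_i-x_j$ for some vectors $x_i$; one can take $x_i=\phi_{i1}$. This case is covered by $\rho=0$. Appending $r$ arbitrary pair covariates to difference features gives cyclic rank at most $r$. Every feature family belongs to $\mathcal F(d,d,3)$.

Throughout, $T\ge2$, $d\ge2$, $1\le r\le d$ and $0\le\rho\le3$.

**Adversarial Setting.** Here a sequence $\theta_1,\dots,\theta_T$ in the unit ball is fixed before play, and round $t$ uses $\theta_t$. With the corresponding scores $B_t$, the regret is $\max_i\sum_t\big(2B_t(i)-B_t(i_t)-B_t(j_t)\big)$.

### 3.2 Assumptions

**Assumption 3.2.** The known link $\mu:[-1,1]\to(0,1)$ is twice differentiable and satisfies $\mu(x)+\mu(-x)=1$. There are constants such that $0<\kappa\le\dot\mu\le L$ and $|\ddot\mu|\le M$.

This assumption is in force throughout. A bound $\|\theta^*\|\le S$ can be handled by passing to the link $\mu(S\,\cdot)$. We need no eigenvalue condition on the features.

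We call the link *linear* if $\mu(x)=\frac12+\kappa x$. Set $\chi=0$ for a linear link and $\chi=1$ whenever $\ddot\mu$ is not identically zero. The rate studied in this paper is
$$R^*(T,d,r,\rho)=\min\Big\{T,\ d\sqrt T+\min\{\rho T,(rT)^{2/3}\}+\chi\,d^{1/3}(\rho T)^{2/3}\Big\}.$$

## 4 The Hardness Result

We describe the instance responsible for the last term. Suppose the link is nonlinear, and fix $z_0\in(0,1)$ with $\ddot\mu(z_0)\ne0$. Let $n=d-1$, and let $h,\Delta>0$ be small. The unknown is a sign vector $\omega\in\{\pm1\}^n$.

Half of the items are *good*: there are $2n$ copies of each $x\in\{\pm1\}^n$. The other half are *bad*: there are $2^n$ copies of each type $(s,\sigma)\in[n]\times\{\pm1\}$. A bad item of type $(s,\sigma)$ has utility $v=-\Delta\sigma\omega_s$. The values $z_{ij}$ are given by the following table.

| | good $x'$ | bad $(s',\sigma')$ |
|---|---|---|
| **good $x$** | $0$ | $z_0+\sigma'(hx_{s'}+\Delta\omega_{s'})$ |
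| **bad $(s,\sigma)$** | $-z_0-\sigma(hx'_s+\Delta\omega_s)$ | $\Delta(\sigma'\omega_{s'}-\sigma\omega_s)$ |

The vector $\omega$ enters only through utility differences. Everything else is one pair covariate with a known coefficient. Appendix B gives the features explicitly.

With the even function $G(y)=\frac12\big(\mu(z_0+y)+\mu(z_0-y)\big)$, a good item has score
$$B(x)=\frac14+\frac1{2n}\sum_{s=1}^nG(hx_s+\Delta\omega_s).\tag{4.1}$$

For a linear link, $G$ would be constant and all good items would tie. For a nonlinear link, the expansion of $G$ contains the cross term $\ddot\mu(z_0)h\Delta x_s\omega_s$. The Borda winner therefore depends on the utilities of the bad items. These utilities can be learned only by selecting bad items, and a duel reveals information about at most two coordinates of $\omega$. The agent must either pay about $n/\Delta^2$ to learn them or lose about $h\Delta$ per round. Taking $h$ proportional to $\rho$ and balancing gives $n^{1/3}(\rho T)^{2/3}$.

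**Theorem 4.1.** There is a feature family in $\mathcal F(d,r,\rho)$ such that, for every algorithm, some $\theta^*$ in the unit ball gives
$$\mathbb E[\mathrm{Regret}(T)]\ge c\,R^*(T,d,r,\rho).$$

In the instance of Wu et al. (2024), the expensive information concerns the cyclic parameters. In the instance above, the cyclic part is fully known, and its presence makes the ordinary utility parameters expensive.

## 5 The Stochastic Setting

### 5.1 Algorithm Description

Extend $\mu$ to $\mathbb R$ by its tangent lines at $\pm1$. The extension is a bijection of $\mathbb R$, and its derivative is $M$-Lipschitz with values in $[\kappa,L]$. Let $F(y,h)=\mu(y+h)-\mu(y)$. For any reference item $a$ we have $z_{ik}=z_{ak}+z_{ia}-z_{iak}$, so
$$B(i)-B(a)=\operatorname{avg}_kF(z_{ak},\,z_{ia}-z_{iak}).\tag{5.1}$$

The three quantities in (5.1) account for the three terms of $R^*$.

- The values $z_{ia}$ can be learned from cheap duels between nearly optimal items.
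- The triangle sums require expensive duels, but they have only $r$ degrees of freedom.
- The values $z_{ak}$ require expensive duels and have $d$ degrees of freedom. However, only their *average* error matters, and it is multiplied by roughly $M\rho$.

We estimate all three with the following tool.

**Fact 5.0** (Bhaskara, Mahabadi and Vakilian, 2023, Theorem 3.6). A finite family of vectors spanning at most $s$ dimensions has a subfamily of size at most $3s$ such that each member is a linear combination of the subfamily, with a coefficient vector of Euclidean norm at most one. Such a subfamily, called a *spanner*, can be found in polynomial time.

For a family $\mathcal X$ of pair features or of triangle features, the routine $\mathrm{Est}(\mathcal X,n)$ first computes a spanner. For a pair in the spanner, it plays the pair $n$ times and applies $\mu^{-1}$ to the empirical winning frequency. For a triangle, it does this on each of the three edges and adds the results. Each estimate uses fresh duels. The routine extends the estimates to all of $\mathcal X$ using the spanner coefficients.

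**Algorithm 1 (Borda elimination with triangles).**

*Input:* the features, $r$, $\rho$, an accuracy $\epsilon$ and a constant $C_0$.

Put $\epsilon_\ell=2^{-\ell}$, and let $\ell^*\ge0$ be the first index with $\epsilon_{\ell^*}\le\epsilon$. Put $\beta_\ell=2(\ell^*-\ell)$, $\nu_\ell=1+\rho/\epsilon_\ell$ and $A_0=[K]$. For $\ell=0,\dots,\ell^*-1$:

1. Choose any $a\in A_\ell$.
2. Obtain $\hat z_{ia}$ from $\mathrm{Est}\big(\{\phi_{ia}\}_{i\in A_\ell},\ \lceil C_0d\beta_\ell/\epsilon_\ell^2\rceil\big)$.
3. If $24L\rho>\epsilon_\ell$, obtain $\hat z_{ijk}$ from $\mathrm{Est}\big(\{\phi_{ijk}\}_{i,j,k\in[K]},\ \lceil C_0r\beta_\ell/\epsilon_\ell^2\rceil\big)$. Otherwise set these estimates to zero.
4. If $\chi=1$, obtain estimates $\hat y_k$ of $z_{ak}$ from $\mathrm{Est}\big(\{\phi_{ak}\}_{k\in[K]},\ \lceil C_0(\beta_\ell\nu_\ell^2+\sqrt d\,\nu_\ell)\rceil\big)$. Otherwise set $\hat y_k=0$.
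5. Compute $\hat D(i)=\operatorname{avg}_kF(\hat y_k,\hat z_{ia}-\hat z_{iak})$, and set
$$A_{\ell+1}=\Big\{i\in A_\ell:\ \hat D(i)\ge\max_{j\in A_\ell}\hat D(j)-\epsilon_\ell/4\Big\}.$$

After the last phase, play $(i,i)$ for any $i\in A_{\ell^*}$. Stop as soon as $T$ rounds have been played.

### 5.2 A Matching Regret Upper Bound

**Theorem 5.1.** Let $C_0$ be a sufficiently large constant depending on the link, and set
$$\epsilon=\frac d{\sqrt T}+\min\Big\{24L\rho,\Big(\frac{r^2}T\Big)^{1/3}\Big\}+\chi\Big(\frac{\rho^2d}T\Big)^{1/3}.$$
For all features in $\mathcal F(d,r,\rho)$ and all $\theta^*$ in the unit ball, Algorithm 1 satisfies
$$\mathbb E[\mathrm{Regret}(T)]\le C\,R^*(T,d,r,\rho).$$

Together with Theorem 4.1, this shows that the minimax regret is $\Theta(R^*)$.

**Remark 5.2 (Known Triangle Sums).** Suppose all $z_{ijk}$ are revealed before play. The minimax regret is then
$$\Theta\Big(\min\big\{T,\ d\sqrt T+\chi\,d^{1/3}(\rho T)^{2/3}\big\}\Big).$$
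For the upper bound, use the true values in Step 3 and delete the middle term of $\epsilon$. For the lower bound, note that the triangle sums in Families 1 and 3 of Appendix B do not depend on $\omega$. Thus, with known cyclic effects, the link determines the exponent of $T$.

**Remark 5.3 (Adaptation).** The features may allow nonzero triangle sums even though the true parameter produces none. Appendix A determines how much can be gained in that case.

## 6 The Adversarial Setting

In this section the link is linear, as in the adversarial result of Wu et al. (2024).

### 6.1 Algorithm Description

Let $b_i=\operatorname{avg}_k\phi_{ik}$, so that $B_t(i)=\frac12+\kappa\langle b_i,\theta_t\rangle$. Fix a spanner of the triangle features, with $1\le m\le3r$ members. Let $w(\theta)\in\mathbb R^m$ list their inner products with $\theta$. Since $\phi_{ij}-b_i+b_j=\operatorname{avg}_k\phi_{ijk}$, there are known vectors $\alpha_{ij}\in\mathbb R^m$ such that
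$$\langle\phi_{ij},\theta\rangle=\langle b_i-b_j,\theta\rangle+\alpha_{ij}^\top w(\theta),\qquad\|\alpha_{ij}\|\le1.\tag{6.1}$$

Choose a set of items $\mathcal N$ whose vectors $b_i$ form a $1/T$-net of $\{b_1,\dots,b_K\}$, with $|\mathcal N|\le(3T)^d$. We describe a policy for a given prior on parameter sequences. The minimax theorem then supplies a prior-free algorithm.

Let $X$ be the best item of $\mathcal N$ in hindsight, and let $q_t$ be its posterior before round $t$. A direct analysis charges expensive exploration to the entropy of $X$, which leads to a term $(rd)^{1/3}T^{2/3}$. We charge it to an $m$-dimensional summary $u_X$ instead.

For a map $u:\mathcal N\to\mathbb R^m$, define the residuals $e^u_{ij}=\alpha_{ij}-u_i+u_j$. Let $H_q(u)$ be the Shannon entropy of $u_i$ for $i\sim q$. Let $\Pi(q)$ be the set of distributions on pairs whose two marginals both equal $q$. With $\lambda=1/(mT)$ and $\Lambda=\log(1800m)$, put
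$$\Psi_u(q)=\max_{\pi\in\Pi(q)}\log\det\Big(I+\lambda^{-1}\mathbb E_\pi\big[e^u_{ij}(e^u_{ij})^\top\big]\Big),$$
$$\Phi(q)=\inf_u\big\{H_q(u)+\Lambda\Psi_u(q)\big\}.\tag{6.2}$$
Lemma D.1 shows that if $u$ nearly attains the infimum, then its residuals can be observed through duels drawn from a single $\pi\in\Pi(q)$.

**Algorithm 2 (Posterior sampling with a cyclic summary).**

*Input:* a prior and an exploration rate $\gamma\in(0,1/3]$. In round $t$:

1. Choose a map $u^t$ attaining $\Phi(q_t)$ to within $1/T$.
2. Let $\pi_t\in\Pi(q_t)$ be the distribution given by Lemma D.1.
3. With probability $\gamma$, play a uniformly random edge of a uniformly random spanner triangle. Otherwise draw a pair from $\frac12(q_t\otimes q_t)+\frac12\pi_t$.

### 6.2 Upper Bound

**Theorem 6.1.** Suppose the link is linear. For every feature family in $\mathcal F(d,r,\rho)$, there is an algorithm whose expected regret against every parameter sequence is
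$$\tilde O\Big(\min\big\{T,\ d\sqrt T+\min\{\rho T,(rT)^{2/3}\}\big\}\Big).$$

Constant sequences are allowed, so Theorem 4.1 shows that this is optimal up to logarithmic factors. The theorem asserts existence, and we make no claim of computational efficiency.

## 7 Conclusion and Future Work

We determined the minimax Borda regret as a function of the rank and size of the cyclic part of the features. With a linear link, the coefficient of $T^{2/3}$ is governed by the cyclic rank. With any other smooth link and constant $\rho$, it cannot fall below $d^{1/3}$ once a single cyclic feature is allowed.

Our hard instances have exponentially many items, as do those of Wu et al. (2024). We have not determined the rate for small $K$ or optimized the link-dependent constants. An efficient algorithm attaining Theorem 6.1 is also left open.

---

## Appendix A. Additional Results and Discussion

Call an instance *utility-based* if all its triangle sums vanish. This is a property of $\theta^*$ as well as of the features, so the agent does not know in advance whether it holds.

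**Theorem A.1.** Let $R^*(T,d,r,3)\le R\le\kappa T/128$, and consider instances with features in $\mathcal F(d,r,3)$.

1. An algorithm with expected regret at most $R$ on all instances has expected regret $\Omega(d\sqrt T+rT^2/R^2)$ on some utility-based instance.
2. Some algorithm has expected regret $\tilde O(R)$ on all instances and $\tilde O(d\sqrt T+rT^2/R^2)$ on all utility-based instances.

For $r=d$ and $R$ of order $(dT)^{2/3}$, the best possible regret on utility-based instances is $\tilde\Theta(d\sqrt T+d^{1/3}T^{2/3})$. A factor $d^{1/3}$ can be saved in the leading term because detecting cyclic effects is cheaper than learning them. The proof is in Appendix E.

## Appendix B. Omitted Proof in Section 4

Let $C_\mu=L^2/(\mu(1)\mu(-1))$. Bounding the Bernoulli relative entropy by the $\chi^2$-divergence gives
$$\mathrm{kl}\big(\mu(z),\mu(z')\big)\le C_\mu(z-z')^2\qquad\text{for }z,z'\in[-1,1].\tag{B.1}$$
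We use the following form of Assouad's method. Write $\omega^s$ for $\omega$ with coordinate $s$ flipped.

**Lemma B.1.** Fix features and parameters $\theta^\omega$, $\omega\in\{\pm1\}^n$. Give each item a label $x(i)\in\{\pm1\}^n$, and call some items bad. Suppose that for every $\omega$:

- $\mathrm{gap}(i)\ge\varepsilon\,\mathrm{Ham}(x(i),\omega)/n$ for all items;
- $\mathrm{gap}(i)\ge g$ for all bad items;
- $\operatorname{avg}_s(z^\omega_{ij}-z^{\omega^s}_{ij})^2\le a_0+a_1\mathbf 1\{i\text{ or }j\text{ is bad}\}$ for all pairs.

If $C_\mu a_0T\le1/4$, then the expected regret of any algorithm, averaged over $\omega$, is at least
$$\min\Big\{\frac{\varepsilon T}4,\ \frac g{4C_\mu a_1}\Big\}.$$
The second term is read as $+\infty$ when $a_1=0$.

*Proof.* Let $\bar R$ be the averaged regret, and let $P_\omega$ be the law of the interaction. On average, at most $\bar R/g$ rounds involve a bad item. The chain rule and (B.1) give
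$$\operatorname{avg}_{\omega,s}\mathrm{KL}(P_\omega\|P_{\omega^s})\le C_\mu(a_0T+a_1\bar R/g).$$
Suppose $\bar R\le g/(4C_\mu a_1)$, since otherwise we are done. The right side is then at most $1/2$. By the inequalities of Pinsker and Jensen, $\operatorname{avg}_{\omega,s}\mathrm{TV}(P_\omega,P_{\omega^s})\le1/2$. For every $t$,
$$P_\omega\big(x_s(i_t)\ne\omega_s\big)+P_{\omega^s}\big(x_s(i_t)=\omega_s\big)\ge1-\mathrm{TV}(P_\omega,P_{\omega^s}).$$
Averaging gives $\operatorname{avg}_{\omega,s}P_\omega(x_s(i_t)\ne\omega_s)\ge1/4$. The first hypothesis now yields $\bar R\ge\varepsilon T/4$. ∎

When $\varepsilon\le g$, bad items satisfy the first hypothesis with arbitrary labels.

*Proof of Theorem 4.1.* Replacing $\rho$ by $\min\{\rho,1\}$ shrinks the class and changes $R^*$ by at most a constant factor. So assume $\rho\le1$. We use one family for each term; if $\rho=0$, only the first is needed. Below, $c_0>0$ is a sufficiently small constant depending on the link. In Families 2 and 3, $e_0,\dots,e_n$ are orthonormal, and sign vectors lie in the span of $e_1,\dots,e_n$.

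**Family 1: difference features.** The items are $x\in\{\pm1\}^d$, each labeled by itself, and none is bad. Set
$$\phi_{xx'}=\frac{x-x'}{2\sqrt d},\qquad\theta^\omega=\frac{\Delta\omega}{\sqrt d},\qquad\Delta=c_0\min\{1,d/\sqrt T\}.$$
All triangle features vanish. For every opponent $k$,
$$z_{\omega k}-z_{xk}=\Delta\,\mathrm{Ham}(x,\omega)/d.$$
Flipping a coordinate of $\omega$ changes any $z_{ij}$ by at most $2\Delta/d$. Lemma B.1 applies with $\varepsilon=\kappa\Delta$, $a_0=4\Delta^2/d^2$ and $a_1=0$. It gives regret at least $c\min\{T,d\sqrt T\}$.

**Family 2: unknown cyclic parameters.** This is a rescaled version of the instance of Wu et al. (2024). Let $n=\min\{r,d-1\}$, so that $n\ge r/2$. Take good items $x\in\{\pm1\}^n$, labeled by themselves, and $2^n$ bad items. Features within each group are zero. For good $x$ and bad $k$, set
$$\phi_{xk}=\frac{e_0}2+\frac{\rho x}{2\sqrt n},\qquad\theta^\omega=\frac{e_0}2+\frac{\Delta\omega}{\rho\sqrt n},\qquad\Delta=\frac14\min\Big\{\rho,\Big(\frac{n^2}T\Big)^{1/3}\Big\}.$$
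The nonzero triangle features have the form $\rho(x-x')/(2\sqrt n)$. Hence the family lies in $\mathcal F(d,r,\rho)$.

We have $z_{xk}=\frac14+\frac{\Delta}{2n}\langle x,\omega\rangle\ge\frac18$. Against every opponent, the $z$-value of a good item therefore exceeds that of a bad item by at least $1/8$. A coordinate flip changes only good–bad values, each by $\Delta/n$.

Lemma B.1 applies with $g=\kappa/8$, $\varepsilon=\kappa\Delta/2\le g$, $a_0=0$ and $a_1=\Delta^2/n^2$. It gives regret at least
$$c\min\{\Delta T,\ n^2/\Delta^2\}\ge c\min\{\rho T,(rT)^{2/3}\}.$$

**Family 3: one known cyclic feature.** Assume $\chi=1$. Some $z_0\in(0,1)$ has $\ddot\mu(z_0)\ne0$. Otherwise, symmetry and the continuity of $\dot\mu$ would make the link linear.

Let $n=d-1$. If $\rho T<n^{5/2}$, then $n^{1/3}(\rho T)^{2/3}\le n^{3/4}\sqrt T$, and Family 1 already accounts for this term. So assume $\rho T\ge n^{5/2}$, and set
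$$h=c_0\rho,\qquad\Delta=c_0\Big(\frac n{\rho T}\Big)^{1/3}\le\frac{c_0}{\sqrt n}.$$

*Features.* Use the items of Section 4. Put $\eta_0=\sqrt{z_0}$ and $\eta_1=(1-\eta_0)/2$. Give good items the vector $y_i=0$, and give bad items of type $(s,\sigma)$ the vector $y_i=-\eta_1\sigma e_s$. Let $\psi$ be antisymmetric and zero within each group, with
$$\psi_{x,(s,\sigma)}=(z_0+h\sigma x_s)/\eta_0.$$
Define
$$\phi_{ij}=y_i-y_j+\psi_{ij}e_0,\qquad\theta^\omega=\eta_0e_0+(\Delta/\eta_1)\,\omega.$$
These produce the table in Section 4.

For small $c_0$, we have $\|\theta^\omega\|\le\eta_0+c_0/\eta_1\le1$. Good–bad features have norm at most $\eta_0+h/\eta_0+\eta_1\le1$, and all other features have norm at most $2\eta_1\le1$.

Every triangle feature is a multiple of $e_0$. A triangle that meets both groups crosses between them once in each direction, so the terms $z_0/\eta_0$ cancel. Its feature therefore has norm at most $2h/\eta_0\le\rho$. All other triangle features vanish. Thus the family lies in $\mathcal F(d,1,\rho)$, and its triangle sums do not depend on $\omega$.

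*Gaps of good items.* Let $\varsigma$ be the sign of $\ddot\mu(z_0)$. As $y\to0$,
$$G'(y)=\tfrac12\big(\dot\mu(z_0+y)-\dot\mu(z_0-y)\big)=\ddot\mu(z_0)y+o(y).$$
For small $c_0$, it follows that $\varsigma G'(y)\ge|\ddot\mu(z_0)|y/2$ on $[0,2c_0]$. Integrating gives
$$\varsigma\big(G(h+\Delta)-G(|h-\Delta|)\big)\ge|\ddot\mu(z_0)|\,h\Delta.$$
The $s$-th summand in (4.1) equals $G(h+\Delta)$ if $x_s=\omega_s$, and $G(|h-\Delta|)$ otherwise. Label the good item $x$ by $\varsigma x$. The first hypothesis of Lemma B.1 then holds for good items with $\varepsilon=|\ddot\mu(z_0)|h\Delta/2$.

*Gaps of bad items.* For good $x$, bad $j$ and any opponent $k$, the table gives
$$z_{xk}-z_{jk}\ge z_0-h-\Delta\ge z_0/2.$$
We can take $g=\kappa z_0/2$, and $\varepsilon\le g$ for small $c_0$.

*Information.* Values between two good items do not depend on $\omega$. Each bad item's utility depends on one coordinate, and changes by $2\Delta$ when that coordinate is flipped. Hence $\sum_s|z^\omega_{ij}-z^{\omega^s}_{ij}|\le4\Delta$ for every pair. We can take $a_0=0$ and $a_1=16\Delta^2/n$.

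Lemma B.1 now gives regret at least
$$c\min\{\rho\Delta T,\ n/\Delta^2\}\ge c\,d^{1/3}(\rho T)^{2/3}.$$

Choosing the family with the largest bound proves the theorem. ∎

## Appendix C. Omitted Proof in Section 5

The first lemma shows that average accuracy is cheaper than uniform accuracy.

**Lemma C.1.** Suppose $\mathcal X$ spans at most $s$ dimensions, and let $\beta\ge1$. The routine $\mathrm{Est}(\mathcal X,n)$ uses at most $9sn$ rounds. Writing $z_x=\langle x,\theta^*\rangle$, each of the following holds with probability at least $1-e^{-\beta}$:
$$\max_{x\in\mathcal X}|\hat z_x-z_x|\le C\sqrt{\frac{s\beta}n},\qquad\operatorname{avg}_{x\in\mathcal X}|\hat z_x-z_x|\le C\Big(\sqrt{\frac\beta n}+\frac{\sqrt s}n\Big).$$
The average counts repeated members with multiplicity.

*Proof.* The round count follows from Fact 5.0.

The function $\mu^{-1}$ is $1/\kappa$-Lipschitz, and its derivative is $M/\kappa^3$-Lipschitz. Consider the estimate $\mu^{-1}(\hat p)$ for one pair. By bounded differences, its centered version is sub-Gaussian with variance proxy $1/(4\kappa^2n)$. By Taylor's formula and $\operatorname{Var}(\hat p)\le1/(4n)$, its bias is at most $M/(8\kappa^3n)$.

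Let $\xi$ be the vector of errors on the spanner. Its coordinates are independent, their centered versions have variance proxy $C/n$, and $\|\mathbb E\xi\|\le C\sqrt s/n$. The error at $x$ is $\alpha_x^\top\xi$, where $\|\alpha_x\|\le1$.

Let $Y_1,\dots,Y_N$ be centered sub-Gaussian variables with variance proxy $\sigma^2$, with any dependence between them. Each satisfies $\mathbb E e^{Y_k^2/(4\sigma^2)}\le\sqrt2$. By the inequalities of Jensen and Markov,
$$\mathbb P\big(\operatorname{avg}_kY_k^2>8\sigma^2\beta\big)\le\sqrt2e^{-2\beta}\le e^{-\beta}.\tag{C.1}$$

Applying (C.1) to the coordinates of $\xi-\mathbb E\xi$ gives $\|\xi\|\le C\sqrt{s\beta/n}$, which proves the first bound. For the second, apply (C.1) to the variables $\alpha_x^\top(\xi-\mathbb E\xi)$, each of which has variance proxy $C/n$. Then add the bias, which is at most $\|\mathbb E\xi\|$. ∎

**Lemma C.2.** For any estimates used in Step 5,
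$$\begin{aligned}\big|\hat D(i)-(B(i)-B(a))\big|\le{}&L|\hat z_{ia}-z_{ia}|+L\max_k|\hat z_{iak}-z_{iak}|\\&+\chi M\Big(2\rho+\frac{|B(i)-B(a)|}\kappa\Big)\operatorname{avg}_k|\hat y_k-z_{ak}|.\end{aligned}$$

*Proof.* We have $|\partial_hF|\le L$ and $|\partial_yF(y,h)|\le\chi M|h|$. Therefore
$$|F(\hat y,\hat h)-F(y,h)|\le L|\hat h-h|+\chi M|h|\,|\hat y-y|.$$
By (5.1), it remains to bound $h_k=z_{ia}-z_{iak}$.

Recall that $|z_{iak}|\le\rho$. If $|z_{ia}|>\rho$, then all $h_k$ have the same sign and magnitude at least $|z_{ia}|-\rho$. In that case (5.1) gives $|B(i)-B(a)|\ge\kappa(|z_{ia}|-\rho)$. So in all cases $|z_{ia}|\le\rho+|B(i)-B(a)|/\kappa$. It follows that $|h_k|\le2\rho+|B(i)-B(a)|/\kappa$. ∎

*Proof of Theorem 5.1.* The regret is always at most $2T$. It therefore suffices to prove the bound $C\epsilon T$ when $\epsilon<1$. For the analysis, imagine that all phases are completed, and count only the first $T$ rounds.

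**Accuracy.** Call phase $\ell$ *accurate* if
$$|\hat D(i)-(B(i)-B(a))|\le\epsilon_\ell/8\qquad\text{for all }i\in A_\ell.$$
If all earlier phases are accurate, then
$$i^*\in A_\ell\qquad\text{and}\qquad\max_{i\in A_\ell}\mathrm{gap}(i)\le\epsilon_\ell.\tag{C.2}$$
Indeed, this holds for $\ell=0$. An accurate phase retains $i^*$, and its survivors have gap at most $\epsilon_\ell/4+2\epsilon_\ell/8=\epsilon_{\ell+1}$.

Condition on a history in which (C.2) holds. For $i\in A_\ell$, the coefficient of the average in Lemma C.2 is at most $C\nu_\ell\epsilon_\ell$. By Lemma C.1, with probability at least $1-3e^{-\beta_\ell}$, the steps that are executed satisfy the following:

- Steps 2 and 3 have uniform error at most $C\epsilon_\ell/\sqrt{C_0}$.
- Step 4 has average error at most $C/(\sqrt{C_0}\,\nu_\ell)$.

If Step 3 is skipped, its term in Lemma C.2 is at most $L\rho\le\epsilon_\ell/24$. If Step 4 is skipped, its term is zero. For large $C_0$, each of the three terms is at most $\epsilon_\ell/24$, so the phase is accurate.

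**Cost of a phase.** Step 2 uses at most $Cd^2\beta_\ell/\epsilon_\ell^2$ rounds, all with both items in $A_\ell$. Under (C.2), these rounds cost at most $Cd^2\beta_\ell/\epsilon_\ell$.

Every executed phase has $\epsilon_\ell>\epsilon$. Also, $\nu_\ell\le4/\epsilon_\ell$ and $\nu_\ell^2\le2+2\rho^2/\epsilon_\ell^2$. Whether or not (C.2) holds, the number of rounds in Steps 3 and 4 is therefore at most
$$C\beta_\ell\Big(\frac{d^2}{\epsilon_\ell}+\frac{V}{\epsilon_\ell^2}\Big),\qquad\text{where }V=r^2\,\mathbf 1\{24L\rho>\epsilon\}+\chi\rho^2d.$$
Each such round costs at most $2$.

With $j=\ell^*-\ell$, we have $\beta_\ell=2j$ and $2^{j-1}\epsilon<\epsilon_\ell\le2^j\epsilon$. Summing the costs above over all phases gives $C(d^2/\epsilon+V/\epsilon^2)$.

**The remaining rounds.** If every phase is accurate, the final stage costs at most $2\epsilon T$. Suppose instead that $\ell$ is the first inaccurate phase. All later active sets are contained in $A_\ell$. Hence the later executions of Step 2 and the final stage together cost at most $2\epsilon_\ell T$. The expected contribution of these events is at most
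$$\sum_{j\ge1}3e^{-2j}\cdot2^{j+1}\epsilon T\le C\epsilon T.$$

Altogether,
$$\mathbb E[\mathrm{Regret}(T)]\le C\big(\epsilon T+d^2/\epsilon+V/\epsilon^2\big).$$
The choice of $\epsilon$ gives $\epsilon^2T\ge d^2$ and $\epsilon^3T\ge\chi\rho^2d$. If $24L\rho>\epsilon$, the minimum in its definition is attained by the second entry, so $\epsilon^3T\ge r^2$. The bound is therefore $C\epsilon T$. ∎

## Appendix D. Omitted Proof in Section 6

**Lemma D.1.** Suppose $u$ attains the infimum in (6.2) to within $1/T$, and write $e_{ij}=e^u_{ij}$. There are a positive definite matrix $\Sigma$ and a distribution $\pi\in\Pi(q)$ such that
$$\mathbb E_{q\otimes q}\|e_{ij}\|^2_{\Sigma^{-1}}\le m\tag{D.1}$$
and, for every $\theta\in\mathbb R^d$,
$$\|w(\theta)\|_\Sigma^2\le100\Lambda\Big(\mathbb E_\pi\langle\phi_{ij},\theta\rangle^2+\lambda\|w(\theta)\|^2\Big).\tag{D.2}$$

*Proof.* Put $S_\pi=\lambda I+\mathbb E_\pi[e_{ij}e_{ij}^\top]$. Let $\Sigma$ be such a matrix of largest determinant over $\pi\in\Pi(q)$. First-order optimality gives
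$$\operatorname{tr}(\Sigma^{-1}S_\pi)\le m\qquad\text{for all }\pi\in\Pi(q).\tag{D.3}$$
Taking $\pi=q\otimes q$ proves (D.1).

For $y\in\mathbb R^{\mathcal N}$ and $w\in\mathbb R^m$, define the positive semidefinite quadratic form
$$Q_\pi(y,w)=\mathbb E_\pi\big(y_i-y_j+e_{ij}^\top w\big)^2+\lambda\|w\|^2.$$

**Step 1.** We claim that if $w^1,\dots,w^k$ are $\Sigma$-orthonormal and $y^1,\dots,y^k$ are arbitrary, then
$$\max_{\pi\in\Pi(q)}\sum_{l=1}^kQ_\pi(y^l,w^l)>\frac k{100}.\tag{D.4}$$

Suppose not. We will improve $u$. Round every entry of $y^l$ to the nearest multiple of $1/10$, obtaining $\bar y^l$. Differences of entries change by at most $1/10$, so
$$\sum_{l\le k}Q_\pi(\bar y^l,w^l)\le\frac{2k}{100}+\frac{2k}{100}=\frac k{25}\qquad\text{for all }\pi\in\Pi(q).\tag{D.5}$$
Complete the $w^l$ to a $\Sigma$-orthonormal basis of $\mathbb R^m$, and set
$$u'_i=u_i-\sum_{l\le k}\bar y^l_i\,\Sigma w^l.$$

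Let $S'_\pi$ be the matrix corresponding to $u'$. The diagonal entry $(w^l)^\top S'_\pi w^l$ equals $Q_\pi(\bar y^l,w^l)$ for $l\le k$. For $l>k$ it equals $(w^l)^\top S_\pi w^l$, and by (D.3) these entries sum to at most $m$.

Apply Hadamard's inequality in this basis. Use the arithmetic–geometric mean inequality for the first $k$ entries and $\log x\le x-1$ for the others. For every $\pi$, this gives
$$\log\det S'_\pi-\log\det\Sigma\le-k\log25+m-(m-k)\le-2k.$$
Thus $\Psi_{u'}(q)\le\Psi_u(q)-2k$.

Next we bound the increase in entropy. By (D.3) and (D.5) with $\pi=q\otimes q$,
$$2\operatorname{Var}_q(\bar y^l)=\mathbb E_{q\otimes q}(\bar y^l_i-\bar y^l_j)^2\le\frac{2k}{25}+2m.$$
So the integer-valued variable $10\bar y^l_i$ has variance at most $104m$.

An integer-valued variable of variance $V$ has entropy at most $\frac12\log\big(2\pi e(V+\frac1{12})\big)$. To see this, add an independent uniform variable on $[0,1]$ and compare with the Gaussian of the same variance. Each $\bar y^l$ therefore has entropy at most $\Lambda/2$, and
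$$H_q(u')\le H_q(u)+k\Lambda/2.$$

Replacing $u$ by $u'$ lowers the objective in (6.2) by at least $3k\Lambda/2>1/T$. This contradiction proves (D.4).

**Step 2.** We now find one distribution that works in all directions. Let $\mathcal Z$ be the convex set of positive semidefinite matrices $Z$ on the $(y,w)$-space whose $w$-block satisfies $\operatorname{tr}(\Sigma Z_{ww})=1$. Identify $Q_\pi$ with its matrix.

Write $Z=WW^\top$. After multiplying $W$ on the right by an orthogonal matrix, we may assume that the $w$-parts of its columns are $\Sigma$-orthogonal. Discard the columns with zero $w$-part and normalize the others. This gives
$$\operatorname{tr}(Q_\pi Z)\ge\sum_{l=1}^{m'}s_l\,Q_\pi(y^l,w^l)\qquad\text{for all }\pi,$$
where $m'\le m$, the $w^l$ are $\Sigma$-orthonormal, and the positive weights $s_1\ge\dots\ge s_{m'}$ sum to one.

Since $\sum_{l\le m}1/l\le\Lambda$, some $k$ satisfies $ks_k\ge1/\Lambda$. By (D.4),
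$$\max_{\pi\in\Pi(q)}\operatorname{tr}(Q_\pi Z)\ge\frac{ks_k}{100}\ge\frac1{100\Lambda}.$$

The expression $\operatorname{tr}(Q_\pi Z)$ is affine in each argument, and $\Pi(q)$ is compact and convex. By Sion's minimax theorem, a single $\pi$ achieves this lower bound for every $Z\in\mathcal Z$. Taking $Z$ of rank one gives
$$Q_\pi(y,w)\ge\frac{\|w\|_\Sigma^2}{100\Lambda}\qquad\text{for all }(y,w).$$

Finally, take $w=w(\theta)$ and $y_i=\langle b_i,\theta\rangle+u_i^\top w$. By (6.1), $y_i-y_j+e_{ij}^\top w=\langle\phi_{ij},\theta\rangle$. This proves (D.2). ∎

*Proof of Theorem 6.1.* Competing only with items of $\mathcal N$ changes the regret by $O(1)$. There are finitely many deterministic policies. By the minimax theorem, it suffices to bound the Bayesian regret uniformly over finitely supported priors, using a policy that may depend on the prior. Let $\mathbb E_t$ denote expectation conditional on the history before round $t$.

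**Information budgets.** Let $U=u^t_X$. Given the history, let $\mathcal I_t$ be the mutual information between $X$ and the pair and outcome of round $t$. Let $\mathcal J_t$ be the same quantity with $U$ in place of $X$. The chain rule gives
$$\sum_t\mathbb E\,\mathcal I_t\le\log|\mathcal N|\le d\log(3T).\tag{D.6}$$

For fixed $u$, the function $\Psi_u$ is concave. Indeed, mixing two pair distributions mixes their marginals, and $\log\det$ is concave. Since $\mathbb E_tq_{t+1}=q_t$,
$$\begin{aligned}\mathbb E_t\Phi(q_{t+1})&\le\mathbb E_t\big[H_{q_{t+1}}(u^t)+\Lambda\Psi_{u^t}(q_{t+1})\big]\\&\le H_{q_t}(u^t)-\mathcal J_t+\Lambda\Psi_{u^t}(q_t)\\&\le\Phi(q_t)+1/T-\mathcal J_t.\end{aligned}$$
We have $\Phi\ge0$, and the choice $u=0$ gives $\Phi\le\Lambda m\log(1+mT)$. Therefore
$$\sum_t\mathbb E\,\mathcal J_t\le1+\Lambda m\log(1+mT)=\tilde O(r).\tag{D.7}$$

**Regret in one round.** Define
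$$\eta=\mathbb E_t[\theta_t\mid X]-\mathbb E_t\theta_t,\qquad\zeta=\mathbb E_t[\eta\mid U].$$
Let $p_t$ be the law of the selected pair. Given the history, this pair is independent of $(X,\theta_t)$. Pinsker's inequality gives
$$\mathcal I_t\ge2\kappa^2\,\mathbb E_t\mathbb E_{p_t}\langle\phi_{ij},\eta\rangle^2,\qquad\mathcal J_t\ge2\kappa^2\,\mathbb E_t\mathbb E_{p_t}\langle\phi_{ij},\zeta\rangle^2.\tag{D.8}$$

Let $Y\sim q_t$ be an independent item. Outside triangle exploration, both selected items have law $q_t$. The expected regret of the round is therefore at most $2\gamma+2\kappa|D_t|$, where
$$D_t=\mathbb E_t\langle b_X-b_Y,\theta_t\rangle=\mathbb E_t\langle b_X-b_Y,\eta\rangle.$$

The vector $u^t_X-u^t_Y$ is a function of $(U,Y)$, while $\mathbb E_t[\eta-\zeta\mid U,Y]=0$. Hence (6.1) yields, with $e=e^{u^t}$,
$$D_t=\mathbb E_t\langle\phi_{XY},\eta\rangle-\mathbb E_t\big[\alpha_{XY}^\top w(\zeta)\big]-\mathbb E_t\big[e_{XY}^\top w(\eta-\zeta)\big].\tag{D.9}$$
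We bound the three terms. Note that $p_t$ gives weight at least $1/3$ to each of $q_t\otimes q_t$ and $\pi_t$.

For the first term, let $A=\mathbb E_{q_t\otimes q_t}[\phi_{ij}\phi_{ij}^\top]$, with pseudoinverse $A^+$. Cauchy–Schwarz and (D.8) give
$$|\mathbb E_t\langle\phi_{XY},\eta\rangle|\le\sqrt{\mathbb E_t\|\phi_{XY}\|^2_{A^+}\ \mathbb E_t\|\eta\|_A^2}\le C\sqrt{d\,\mathcal I_t}.$$

For the second term, each coordinate of $w(\zeta)$ is a sum over three edges, and exploration is uniform over the $3m$ edges. Thus $\|w(\zeta)\|^2\le(9m/\gamma)\,\mathbb E_{p_t}\langle\phi_{ij},\zeta\rangle^2$. Since $\|\alpha_{XY}\|\le1$, the term has absolute value at most $C\sqrt{m\mathcal J_t/\gamma}$.

For the third term, orthogonality of conditional expectation gives $\mathbb E_t\|w(\eta-\zeta)\|_\Sigma^2\le\mathbb E_t\|w(\eta)\|^2_\Sigma$. Also $\|\eta\|\le2$, so $\lambda\|w(\eta)\|^2\le36/T$. By Cauchy–Schwarz, (D.1), (D.2) and (D.8), the term has absolute value at most
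$$\sqrt{m\,\mathbb E_t\|w(\eta)\|_\Sigma^2}\le C\sqrt{m\Lambda(\mathcal I_t+1/T)}.$$

**Summation.** Sum over $t$, and apply Cauchy–Schwarz with (D.6) and (D.7). The Bayesian regret is at most
$$2\gamma T+\tilde O\big(d\sqrt T+r\sqrt{T/\gamma}\big).$$
If $T\ge27r^2$, the choice $\gamma=(r^2/T)^{1/3}$ gives $\tilde O(d\sqrt T+(rT)^{2/3})$. Otherwise this bound follows from the trivial bound $2T$.

For the remaining bound, use the policy that always draws its pair from $q_t\otimes q_t$. Since $\|\phi_{ij}-b_i+b_j\|\le\rho$, the argument for the first term gives $|D_t|\le C\sqrt{d\,\mathcal I_t}+2\rho$. This policy has regret $\tilde O(d\sqrt T+\rho T)$. Choosing the better of the two policies completes the proof. ∎

## Appendix E. Omitted Proof in Appendix A

*Proof of Theorem A.1, part 1.* The hypothesis on $R$ implies $d\sqrt T\le T$. Family 1 of Appendix B is utility-based and gives the term $d\sqrt T$.

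For the other term, let $n=\min\{r,d-1\}$. Take $2n$ good items $(s,\sigma)\in[n]\times\{\pm1\}$ and $2n$ bad items. Features within each group are zero, and $\phi_{(s,\sigma),k}=(e_0+\sigma e_s)/2$ for bad $k$. The cyclic rank is $n$. Put
$$\Delta=\frac{32R}{\kappa T}\le\frac14,\qquad\theta^0=\frac{e_0}2,\qquad\theta^{s,\sigma}=\frac{e_0}2+\Delta\sigma e_s.$$
The instance $\theta^0$ is utility-based, and its bad items have gap at least $\kappa/4$. Under $\theta^{s,\sigma}$, every item other than $(s,\sigma)$ has gap at least $\kappa\Delta/4$.

Let $N$ count the rounds involving a bad item. Each such round distinguishes $\theta^0$ from at most two alternatives, and other rounds distinguish it from none. By (B.1),
$$\operatorname{avg}_{s,\sigma}\mathrm{KL}(P_0\|P_{s,\sigma})\le C\Delta^2\,\mathbb E_0N/n.$$
Suppose $\mathbb E_0N\le cn/\Delta^2$ for a small enough $c$. Pinsker's inequality then gives, for every $t$,
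$$\operatorname{avg}_{s,\sigma}P_{s,\sigma}\big(i_t=(s,\sigma)\big)\le\frac1{2n}+\frac14\le\frac34.$$
Some alternative would have regret at least $\kappa\Delta T/16=2R$, a contradiction. The regret under $\theta^0$ is therefore $\Omega(n/\Delta^2)=\Omega(rT^2/R^2)$. ∎

*Proof of Theorem A.1, part 2.* Let $\rho^*=\max|z_{ijk}|$, which is unknown to the agent. We combine a robust elimination rule with a test.

**A rule with regret $\tilde O(d\sqrt T+\rho^*T)$.** Run Algorithm 1 with $\epsilon=d/\sqrt T$ and $\beta_\ell=2\log T$. Omit Steps 3 and 4, and use $\hat D(i)=\hat z_{ia}$.

Put $v_i=\operatorname{avg}_kz_{ik}$. Then $|z_{ij}-v_i+v_j|\le\rho^*$, and consequently
$$\mathrm{gap}(i)\le L\big(\max_jv_j-v_i+2\rho^*\big).$$
By Lemma C.1, with probability $1-O(1/T)$, every phase satisfies
$$|\hat D(i)-(v_i-v_a)|\le\epsilon_\ell/8+\rho^*\qquad\text{for all }i\in A_\ell.$$

On this event, each survivor's value $v_i$ is within $\epsilon_\ell/2+2\rho^*$ of $\max_{A_\ell}v$. Moreover, this maximum falls by at most $2\rho^*$ per phase: if the maximizer is eliminated, the empirical leader is within $2\rho^*$ of it. Items of $A_\ell$ thus have gap $O(\epsilon_\ell+(\ell+1)\rho^*)$. There are $O(\log T)$ phases, and phase $\ell$ has $\tilde O(d^2/\epsilon_\ell^2)$ rounds. Summing gives the claimed regret.

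**A test with $\tilde O(r/\delta^2)$ rounds.** Let $\delta=R/T$. We distinguish $\rho^*=0$ from $\rho^*\ge\delta$ using Levin's multiscale sampling strategy (see Goldreich, 2017). Maiti, Xu and Jamieson (2026) study related gains from adaptivity in linear bandits.

Let $w=w(\theta^*)\in\mathbb R^m$ list the sums on a triangle spanner, so that $\rho^*\le\|w\|$. Put $\Gamma=\log(em)$. For every power of two $p\le m$:

1. Set $\tau_p=\delta/\sqrt{2p\Gamma}$.
2. Draw $\lceil(m/p)\log T\rceil$ spanner triangles independently and uniformly.
3. Estimate each drawn sum to accuracy $\tau_p/3$, with failure probability at most $T^{-2}$.
4. Report a cyclic effect if an estimate exceeds $\tau_p/2$ in absolute value.

By Hoeffding's inequality, each estimate takes $O(\tau_p^{-2}\log T)$ rounds. The total is $\tilde O(r/\delta^2)$. At most $T$ estimates are completed within the horizon, so all are accurate with probability at least $1-1/T$. On that event, nothing is reported if $\rho^*=0$.

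Now suppose $\rho^*\ge\delta$. Since $\sum_{k\le m}1/k\le\Gamma$, there is a $k$ for which the $k$-th largest squared coordinate of $w$ is at least $\delta^2/(k\Gamma)$. Take the power of two with $p\le k<2p$. At least $p$ coordinates have magnitude at least $\tau_p$. One of them is drawn with probability at least $1-1/T$, and an accurate estimate of it triggers a report.

**The combined algorithm.** Run the test first. If it reports a cyclic effect, run Algorithm 1 with $\rho=3$, which costs $O(R)$ by Theorem 5.1. Otherwise run the robust rule.

The test costs $\tilde O(rT^2/R^2)$, also when the horizon ends during the test. This is $\tilde O(R)$, because $R\ge(rT)^{2/3}$. Its failure events add $O(1)$ to the expected regret. Outside those events, the robust rule is used only when $\rho^*T<R$, and it is always the rule selected when $\rho^*=0$. Both guarantees follow. ∎
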